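# Trust regions in real space: approximate global minimization of the Hartree–Fock energy of large molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally convergent self-consistent field methods approach stationary points from any initial guess, but such a point may violate the Aufbau principle and may lie far above the ground state. It is shown here that, for large molecules, both defects can be reduced to any prescribed amount per electron. The model is closed-shell Hartree–Fock theory with exact exchange and the full Coulomb interaction. The molecule is neutral, with separated nuclei. The basis is uniformly localized, with a bounded number of functions and room for an extra electron on each atom. A randomized method is introduced whose trust regions are balls in physical space. For $2N$ electrons, small $\varepsilon$ and $N\ge\varepsilon^{-24}$, it returns a determinant whose energy above the global minimum, Aufbau defect and squared gradient are all $O(\varepsilon N)$ in expectation. It uses $O(\varepsilon^{-5}\log(1/\varepsilon)\log N)$ Fock builds and diagonalizations. It also uses local searches, whose total cost is linear in $N$ and exponential in a power of $1/\varepsilon$. Nothing is assumed about the spectral gap, the shape of the molecule or the initial guess.

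## I. INTRODUCTION

Self-consistent field (SCF) calculations are now run on systems too large for their solutions to be inspected one by one. The user needs the iteration to converge, to do so in a number of steps that does not grow quickly with the system, and to end near the lowest energy of the model.

The first requirement is well understood. Cancès and Le Bris [1] obtained convergence by admitting fractional occupations, under a gap assumption on the iterates. Thøgersen *et al.* [2] developed a practical trust-region SCF method. Francisco, Martínez and Martínez [3] gave a trust-region algorithm all of whose limit points are stationary, with no assumption on the iterates. Levitt [4] proved convergence of the whole sequence for gradient-type methods.

The second requirement is obstructed by the long range of the Coulomb force, which causes charge sloshing. Preconditioners [5,6] are effective in practice, and Kerker's has been justified near a perfect crystal, at positive temperature and without exchange [7]. Cai and Lindsey [8] proved nearly dimension-independent iteration bounds for the convex Hartree model. Their constants involve the row sums of the interaction, which are unbounded for the Coulomb kernel.

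The third requirement lies outside these theories. The authors of Ref. 3 point out that their limit points need be neither global minimizers nor Aufbau solutions, and both failures occur in their experiments. Global Hartree–Fock minimization is NP-hard in general [9,10]. Semidefinite relaxations [11] can certify individual solutions but need not be tight. Approximation schemes for short-range Hamiltonians [12] cut the system into independent pieces. The pieces of a molecule, however, can be charged or polarized, and are then far from independent. Moreover, the arguments that give integer occupations and the Aufbau property in unrestricted theory [13,14] do not apply to closed shells.

Here we meet the three requirements together, at fixed accuracy per electron, for large neutral molecules in localized bases (assumptions A1–A3 below). The main results are the following.

1. The Fock matrix of every Aufbau solution has a spectral width bounded independently of the size of the molecule.
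2. A screened density that cannot be improved by local subproblems on balls of radius at most $\ell$ is within $O(\ell^{-1/2})$ per electron of the global minimum.
3. Any density with fractional occupations can be rounded to a closed-shell determinant at an expected total energy cost $O(\log N)$.
4. An algorithm based on these facts approaches the global minimum from any initial point, down to an expected error $O(\varepsilon N)$, at a geometric rate independent of $N\ge\varepsilon^{-24}$. Its output is nearly stationary and nearly Aufbau.

We know of no earlier guarantee of the last kind for the nonconvex Hartree–Fock problem. The result is theoretical: the exponents are large, and no numerical experiments are reported.

Section II states the problem and outlines the method. Sections III and IV describe its two kinds of step. Section V contains the algorithm and the convergence theorem, and Sec. VI the conclusions. The supporting results are proved in the appendixes.

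## II. ALGORITHMIC OVERVIEW

Let the nuclei have positions $R_a\in\mathbb R^3$ and positive integer charges $Z_a$. Let $\chi_1,\dots,\chi_K$ be real orthonormal basis functions, $K_a$ of which are attached to atom $a$. We write $R_\mu$ for the position of the atom carrying $\chi_\mu$, and $r_{\mu\nu}=|R_\mu-R_\nu|$. The following assumptions hold throughout.

- **A1.** $\sum_aZ_a=2N$ with $N\ge2$, and $|R_a-R_b|\ge d>0$ for $a\ne b$.
- **A2.** $Z_a<2K_a\le2K_{\max}$ for every $a$.
- **A3.** $|\chi_\mu(x)|+|\nabla\chi_\mu(x)|\le C_0e^{-\alpha|x-R_\mu|}$ for every $\mu$, with $\alpha>0$.

Assumption A3 holds for the Löwdin orthonormalization of a fixed Gaussian basis whose overlap matrix is uniformly positive definite [15]. The letters $C,c$ denote positive constants depending only on $d,K_{\max},C_0,\alpha$. Note that $N<K\le CN$. We put $\varepsilon_0=1/(8K_{\max})$ and fix $0<\varepsilon\le\varepsilon_0$.

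Matrices are real and symmetric, $\langle A,B\rangle=\operatorname{tr}AB$, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms. With $H$ the core Hamiltonian and $(\mu\nu|\sigma\lambda)$ the electron repulsion integrals, define

$$J(D)_{\mu\nu}=\sum_{\sigma\lambda}(\mu\nu|\sigma\lambda)D_{\sigma\lambda},\qquad \mathcal K(D)_{\mu\nu}=\sum_{\sigma\lambda}(\mu\lambda|\sigma\nu)D_{\sigma\lambda},\qquad G=2J-\mathcal K,$$

$$f(P)=\langle H,P\rangle+\tfrac12\langle P,G(P)\rangle,\qquad F(P)=\nabla f(P)=H+G(P).$$

A *Fock build* is one evaluation of $J$ and $\mathcal K$. Operations are counted in exact arithmetic.

Closed-shell determinants correspond to orthogonal projectors $\Pi$ of rank $N$ and have electronic energy $2f(\Pi)$. Let $f_{\rm HF}$ be the minimum of $f$ over these projectors. Let $f_*\le f_{\rm HF}$ be its minimum over

$$\mathcal D=\{P:\ 0\le P\le I,\ \operatorname{tr}P=N\}.$$

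The constrained gradient at $\Pi$ has norm proportional to $\|[F(\Pi),\Pi]\|_F$. The *Aufbau defect* is

$$\gamma(P)=\max_{Q\in\mathcal D}\langle F(P),P-Q\rangle .$$

It equals $\langle F(P),P\rangle$ minus the sum of the $N$ lowest eigenvalues of $F(P)$. Thus a determinant is an Aufbau fixed point exactly when $\gamma(\Pi)=0$.

The method uses three operations.

1. A *local step* minimizes a nonconvex model of the energy globally inside a sparse random family of balls of $\mathbb R^3$.
2. A *global step* minimizes a convex model over the whole molecule. This screens the charges and dipoles created by the local step.
3. A final *rounding* turns the density into a determinant.

## III. THE GLOBAL STEP AS THE SOLUTION OF A CONVEX MODEL

For a general $P\in\mathcal D$ the electrostatic potential can vary by an amount of order $N^{2/3}$. The next theorem shows that even a rough form of the Aufbau principle prevents this. Uniform bounds of this kind are known in Thomas–Fermi–von Weizsäcker theory, where they are also obtained from comparison arguments [16,17].

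**Theorem 3.1.** *Let $P\in\mathcal D$, $\zeta\in\mathbb R$, $\|W\|\le w$ and $A=H+2J(P)+W-\zeta I$. Suppose that $A$ and $P$ have a common orthonormal eigenbasis. Suppose that the eigenvalue of $P$ is at most $\varepsilon_0$ whenever that of $A$ is positive, and at least $1-\varepsilon_0$ whenever that of $A$ is negative. Then*

$$|(H+2J(P)-\zeta I)_{\mu\nu}|\le C_we^{-cr_{\mu\nu}},\qquad\|A\|\le C_w,$$

*where $C_w$ depends only on $w$ and the constants in A1–A3.*

Taking $W=-\mathcal K(P)$, which is bounded by Lemma A.1, gives the first result listed in the Introduction. We call a pair $(P,\zeta)$ with $P\in\mathcal D$ *screened* if $\tilde F=F(P)-\zeta I$ satisfies

$$\|\tilde F\|\le C_1,\qquad\sum_{\mu\nu}r_{\mu\nu}^2\tilde F_{\mu\nu}^2\le C_1N, \tag{1}$$

where $C_1$ is a sufficiently large constant, fixed by Proposition 3.2.

Let $w$ be a constant that bounds $\|P-Y-\mathcal K(Y)\|$ for all $0\le P,Y\le I$, and put $\Lambda=C_w$. Define

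$$\Theta(P)=\frac\Lambda\varepsilon\min_{\varepsilon I\le Q\le(1-\varepsilon)I}\|P-Q\|_F^2,\qquad\Phi=f+\Theta .$$

The minimizing $Q$ is found by diagonalizing $P$ and clipping its eigenvalues. The function $\Theta$ is convex, and its gradient $(2\Lambda/\varepsilon)(P-Q)$ is $(2\Lambda/\varepsilon)$-Lipschitz. For a matrix $0\le P\le I$ of order $n$,

$$\Theta(P)\le\Lambda\varepsilon n,\qquad\|\nabla\Theta(P)\|\le2\Lambda. \tag{2}$$

Given a center $0\le Y\le I$ of arbitrary trace, the global step minimizes

$$\Psi_Y(P)=\Phi(P)+\tfrac12\langle P-Y,\mathcal K(P-Y)\rangle+\tfrac12\|P-Y\|_F^2 \tag{3}$$

over the affine space $\mathcal A=\{P:\operatorname{tr}P=N\}$. The second term freezes the exchange operator at $Y$, so $\Psi_Y$ is strongly convex.

We use a Levenberg–Marquardt iteration as in Ref. 3, with a norm that plays the role of Kerker's preconditioner:

$$\|D\|_*^2=\|D\|_F^2+\sum_{\mu\nu}D_{\mu\mu}(\mu\mu|\nu\nu)D_{\nu\nu}.$$

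Start from any $P\in\mathcal D$ with $t=1$, and repeat the following trial.

1. Minimize $\langle\nabla\Psi_Y(P),D\rangle+\frac t2\|D\|_*^2$ subject to $\operatorname{tr}D=0$. This requires a linear system of order $K+1$.
2. If $\Psi_Y(P+D)\le\Psi_Y(P)+\frac12\langle\nabla\Psi_Y(P),D\rangle$, replace $P$ by $P+D$, or by any accelerated point of $\mathcal A$ where $\Psi_Y$ is no larger. Otherwise double $t$.

Each trial costs one Fock build and $O(N^3)$ other operations.

**Proposition 3.2.** *Let $N\ge1/\varepsilon$. After $C\varepsilon^{-1}\log N$ trials, the iterate $P$, denoted $\mathcal S(Y)$, and the number $\zeta=\operatorname{tr}\nabla\Psi_Y(P)/K$ have these properties:*

1. *$P\in\mathcal D$ and $(P,\zeta)$ is screened.*
2. *$\Psi_Y(P)\le\min_{\mathcal A}\Psi_Y+1/N$.*
3. *The residual $\mathcal R=\tilde F+\nabla\Theta(P)$ satisfies $\|\mathcal R\|_F\le1+C\|P-Y\|_F$.*

Both statements are proved in Appendix B.

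## IV. MINIMIZING THE ENERGY ON BALLS OF REAL SPACE

Put

$$\ell=\varepsilon^{-2},\qquad p=\varepsilon^4,\qquad\beta=\beta_0/\varepsilon,$$

where $\beta_0\ge1$ is a constant fixed in Appendix C.

Let $(P,\zeta)$ be screened, and let $B$ be an open ball of radius at most $\ell$. Let $B^+$ be the concentric open ball of radius $2\ell$. Let $P_B$ be the principal submatrix of $P$ on the $n_B\le C\ell^3$ indices with $R_\mu\in B$. Submatrices are extended by zero when necessary. The local model is

$$\mathcal Q_B(D,y)=\langle\tilde F,D\rangle-\tfrac12\langle D,\mathcal K(D)\rangle+\langle D+y,J(D+y)\rangle+\beta\|y\|_F^2. \tag{4}$$

Here $D$ is supported on the indices in $B$, with $0\le P_B+D\le I$, and $y$ is a diagonal matrix supported on the indices in $B^+$.

For $y=0$, Eq. (4) is the exact change of $f-\zeta\operatorname{tr}$ when $D$ is added to $P$. The variable $y$ supplies surface charges. Without them, a change of polarization inside $B$ would cost an energy proportional to its volume.

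The *gain* of the ball is $g_B=-\min\mathcal Q_B\ge0$. We average over the balls $B(z,t\ell)$, with $z\in\mathbb R^3$ and $0<t<1$, using the measure

$$d\mathfrak m=\frac{12(1-t^2)}{v_\ell}\,dz\,dt,\qquad v_\ell=\tfrac43\pi\ell^3 .$$

The balls containing a given point have total measure one.

**Theorem 4.1.** *Every screened pair satisfies*

$$f(P)-f_*\le\int g_B\,d\mathfrak m(B)+C\varepsilon N .$$

Thus a large excess energy can always be detected by subproblems whose size does not depend on $N$. To turn these gains into descent, we define the local step as follows.

1. Draw $t\in(0,1)$ with density $\frac32(1-t^2)$, and draw $z$ uniformly in $[0,4\ell)^3$. Consider the balls $B_j=B(z+4\ell j,t\ell)$, $j\in\mathbb Z^3$, that contain a nucleus. The balls $B_j^+$ are disjoint.
2. Find feasible $(D_j,y_j)$ with $\mathcal Q_{B_j}(D_j,y_j)\le\min\{0,-g_{B_j}+\varepsilon n_{B_j}\}$.
3. Retain each ball independently with probability $p$.
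4. For each retained ball, replace the block $P_{B_j}$ of $P$ by $P_{B_j}+D_j$, and set to zero the entries coupling it to all other indices. Call the result $Y$.

Clearly $0\le Y\le I$. In item 2, the variable $y$ is eliminated by a linear solve. What remains is a quadratic in at most $C\varepsilon^{-12}$ variables, with coefficients polynomially bounded in $1/\varepsilon$. A search over a fine net of the feasible set, including $D=0$, therefore takes $\exp(C\varepsilon^{-13})$ operations.

**Proposition 4.2.** *Let $N\ge\varepsilon^{-24}$, let $(P,\zeta)$ be screened, and put $\mathcal R=\tilde F+\nabla\Theta(P)$ and $\kappa=\pi/384$. Then*

$$\mathbb E\min_{\mathcal A}\Psi_Y\le\Phi(P)-\kappa p\int g_B\,d\mathfrak m+Cp\left(\varepsilon N+\sqrt N\|\mathcal R\|_F\right).$$

Both statements are proved in Appendix C.

## V. FULL ALGORITHMIC DESCRIPTION

### A. Rounding to a determinant

The rounding combines the idea of pivotal sampling [18] with the $2\times2$ transformations used to construct matrices with prescribed diagonal and spectrum [19].

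Let $P\in\mathcal D$ have orthonormal eigenvectors $u_i$ and eigenvalues $n_i$. If some $n_i$ lies in $(0,1)$, then at least two do, because the trace is an integer. Choose such a pair $i\ne j$ uniformly at random and add to $P$ the matrix

$$\delta=\pm\theta\,(u_iu_j^T+u_ju_i^T),\qquad\theta^2=\min\{n_in_j,(1-n_i)(1-n_j)\}\le\tfrac14, \tag{5}$$

with a fair random sign. The new $2\times2$ block has its eigenvalues in $[0,1]$, and at least one of them is $0$ or $1$. Diagonalize this block and repeat. After fewer than $K$ updates we have a projector $\Pi$ of rank $N$.

**Theorem 5.1.** *For every $P\in\mathcal D$,*

$$\mathbb Ef(\Pi)\le f(P)+C\log N,\qquad\mathbb E\gamma(\Pi)\le\gamma(P)+CN^{2/3}\sqrt{\log N}.$$

*If $(P,\zeta)$ is screened, then also*

$$\mathbb E\|[F(\Pi),\Pi]\|_F^2\le C\gamma(P)+CN^{1/3}\log N.$$

The proof is in Appendix D. In particular $f_{\rm HF}\le f_*+C\log N$. So, under A1–A3, Lieb's variational principle [13] holds for closed shells up to a logarithmic error in the total energy.

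### B. The algorithm

**Algorithm 5.1.**

*Step 1.* Choose any $0\le Y_0\le I$ and compute $P_1=\mathcal S(Y_0)$.

*Step 2.* For $k=1,\dots,\lceil(\kappa p)^{-1}\log(1/\varepsilon)\rceil$, obtain $Y_k$ from $P_k$ by a local step and compute $P_{k+1}=\mathcal S(Y_k)$.

*Step 3.* Perform $\lceil\varepsilon^{-2}\rceil$ further iterations $P_{k+1}=\mathcal S(P_k)$. Among these, select the $P_{k+1}$ for which $\|P_{k+1}-P_k\|_F$ is smallest.

*Step 4.* Round the selected matrix and return the projector $\Pi$.

### C. Convergence

**Theorem 5.2.** *Assume A1–A3 and $0<\varepsilon\le\varepsilon_0$, and let $0\le Y_0\le I$ be arbitrary.*

*(a) If $N\ge\varepsilon^{-24}$, the iterates of Step 2 satisfy*

$$\mathbb Ef(P_k)-f_*\le C\left[(1-\kappa\varepsilon^4)^{k-1}+\varepsilon\right]N,$$

*and the returned determinant satisfies*

$$\mathbb Ef(\Pi)-f_{\rm HF}\le C\varepsilon N, \tag{6}$$

$$\mathbb E\gamma(\Pi)\le C\varepsilon N,\qquad\mathbb E\|[F(\Pi),\Pi]\|_F^2\le C\varepsilon N. \tag{7}$$

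*The algorithm uses at most $C\varepsilon^{-5}\log(1/\varepsilon)\log N$ Fock builds, each accompanied by $O(N^3)$ operations. The local searches take at most $N\exp(C\varepsilon^{-13})$ operations.*

*(b) If Step 2 is omitted and $N\ge\varepsilon^{-4}$, then Eq. (7) still holds. This version uses $C\varepsilon^{-3}\log N$ Fock builds and no local search.*

*Proof.* Let $P_*$ minimize $f$ on $\mathcal D$. By Proposition 3.2, Eq. (2) and Lemma A.1, every $P=\mathcal S(Y)$ satisfies

$$0\le\Phi(P)-f_*+\tfrac12\|P-Y\|_F^2\le\Psi_Y(P_*)-f_*+1/N\le CN. \tag{8}$$

In Step 2 put $s_k=\|P_k-Y_{k-1}\|_F$ and $L_k=\Phi(P_k)-f_*+s_k^2/2$. Then $L_{k+1}\le\min_{\mathcal A}\Psi_{Y_k}-f_*+1/N$. By Theorem 4.1 and Eq. (2), the gains at $P_k$ satisfy

$$\int g_B\,d\mathfrak m\ge\Phi(P_k)-f_*-C\varepsilon N.$$

Apply Proposition 4.2, using $\|\mathcal R\|_F\le1+Cs_k$ and $Cp\sqrt Ns_k\le s_k^2/4+C'p^2N$. Conditionally on the past,

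$$\mathbb EL_{k+1}\le(1-\kappa p)\,[\Phi(P_k)-f_*]+\tfrac14s_k^2+Cp\varepsilon N\le(1-\kappa p)L_k+Cp\varepsilon N.$$

Together with Eq. (8), this gives the stated rate. In particular $\mathbb E\Phi-f_*\le C\varepsilon N$ at the end of Step 2.

In Step 3 we have $\Psi_{P_k}(P_k)=\Phi(P_k)$, and hence

$$\Phi(P_{k+1})+\tfrac12\|P_{k+1}-P_k\|_F^2\le\Phi(P_k)+1/N.$$

So $\Phi$ increases by at most a constant during this step. Summing and using Eq. (8), the selected matrix $P$ has displacement at most $C\varepsilon\sqrt N$. Its residual therefore satisfies $\|\mathcal R\|_F\le C\varepsilon\sqrt N$, whether or not Step 2 was performed. For $Q\in\mathcal D$, convexity of $\Theta$ gives

$$\langle F(P),P-Q\rangle=\langle\nabla\Theta(P),Q-P\rangle+\langle\mathcal R,P-Q\rangle\le\Theta(Q)+\sqrt{2N}\|\mathcal R\|_F\le C\varepsilon N.$$

Thus $\gamma(P)\le C\varepsilon N$. Theorem 5.1 now yields Eqs. (6) and (7), since $N^{2/3}\sqrt{\log N}\le C\varepsilon N$ for $N\ge\varepsilon^{-4}$. The operation counts follow from Proposition 3.2 and Sec. IV. □

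The three quantities in Eqs. (6) and (7) are nonnegative. By Markov's inequality, they are simultaneously $O(\varepsilon N)$ with probability at least $1/2$.

## VI. CONCLUSIONS

For large neutral molecules in a uniformly localized basis, convergence to a stationary point can be strengthened to approximate global minimization, together with approximate stationarity and an approximate Aufbau property. At fixed accuracy per electron, the number of Fock builds grows only logarithmically with the size of the system, with or without a gap. All the nonconvex search takes place in subproblems whose size depends on the accuracy but not on $N$.

The guarantees are per electron, so they do not resolve a single defect or a single reaction energy. The constants depend on the basis. The rounded determinant may have delocalized orbitals, and the dense linear algebra used here is not of linear cost. Natural next questions are whether the exponents can be lowered and whether the global step can be carried out with sparse matrices.

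## APPENDIX A: NOTATION AND INTEGRAL ESTIMATES

Write $\rho_D=\sum D_{\mu\nu}\chi_\mu\chi_\nu$ and $\|\rho\|_C^2=\iint\rho(x)\rho(x')|x-x'|^{-1}dx\,dx'$. Then $\langle D,J(D)\rangle=\|\rho_D\|_C^2$.

By A1 and A2, uniformly in $x$, the sum $\sum_\nu(1+|x-R_\nu|)^{-s}$ is at most $CN^{2/3}$ for $s=1$, at most $CN^{1/3}$ for $s=2$, and at most $C$ for $s\ge4$. By A3,

$$|\chi_\mu\chi_\nu|(x)\le Ce^{-cr_{\mu\nu}-c|x-R_\mu|},\qquad|(\mu\nu|\sigma\lambda)|\le\frac{Ce^{-cr_{\mu\nu}-cr_{\sigma\lambda}}}{1+r_{\mu\sigma}}. \tag{A1}$$

Bounding row sums gives $\|J(D)\|_F\le CN^{2/3}\|D\|_F$.

**Lemma A.1.** *For symmetric $D$,*

$$0\le\langle D,\mathcal K(D)\rangle\le C\sum_{\mu\nu}\frac{D_{\mu\nu}^2}{1+r_{\mu\nu}},\qquad\sum_{\mu\nu}(1+r_{\mu\nu})^2\mathcal K(D)_{\mu\nu}^2\le C\|D\|_F^2,$$

*and $\|\mathcal K(D)\|\le C\|D\|$.*

*Proof.* The quadratic form equals $\iint[\sum D_{\mu\nu}\chi_\mu(x)\chi_\nu(x')]^2|x-x'|^{-1}dx\,dx'$, so it is nonnegative. By Eq. (A1) and the symmetries of the integrals,

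$$|(\mu\lambda|\sigma\nu)|\le Ce^{-cr_{\mu\lambda}-cr_{\sigma\nu}}/(1+r_{\mu\nu}). \tag{A2}$$

The first upper bound follows from $2|D_{\mu\nu}D_{\lambda\sigma}|\le D_{\mu\nu}^2+D_{\lambda\sigma}^2$. The second holds because the matrix $(e^{-cr_{\mu\nu}})$ has bounded operator norm.

Finally, $\mathcal K$ preserves order, because $v^T\mathcal K(uu^T)v$ is a squared Coulomb norm. Hence $\|\mathcal K(D)\|\le\|D\|\,\|\mathcal K(I)\|$, and the entries of $\mathcal K(I)$ are bounded by $Ce^{-cr_{\mu\nu}}$. □

**Lemma A.2.** *If $\int\omega_\mu=0$ and $|\omega_\mu(x)|\le t_\mu e^{-c|x-R_\mu|}$ for each $\mu$, then $\|\sum\omega_\mu\|_C^2\le C\sum t_\mu^2$.*

*Proof.* Let $u$ be the Coulomb potential of $\omega=\sum\omega_\mu$, so that $\|\omega\|_C^2=\int\omega u=\|\nabla u\|_2^2/4\pi$. In $\int\omega_\mu u$ we may subtract from $u$ its mean over $B(R_\mu,1)$. Apply Poincaré's inequality on the balls $B(R_\mu,k)$, $k=1,2,\dots$, where the constants grow polynomially in $k$. Summing against the exponential weight gives

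$$\Big|\int\omega_\mu u\Big|\le Ct_\mu\Big(\int e^{-c'|x-R_\mu|}|\nabla u|^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $\int\omega u\le C(\sum t_\mu^2)^{1/2}\|\nabla u\|_2$, which proves the claim. □

Define the seminorm $|D|^2=\langle D,J(D)+\mathcal K(D)\rangle$. If $O$ has zero diagonal, the functions $\omega_\mu=\sum_\nu O_{\mu\nu}\chi_\mu\chi_\nu$ have zero integral by orthogonality. Lemma A.2 applies to them with $t_\mu^2\le C\sum_\nu e^{-cr_{\mu\nu}}O_{\mu\nu}^2$. With Lemma A.1 we obtain

$$|O|^2\le C\sum_{\mu\nu}O_{\mu\nu}^2/(1+r_{\mu\nu}). \tag{A3}$$

Splitting $D$ into its diagonal and off-diagonal parts then gives

$$c\|D\|_*^2\le\|D\|_F^2+2\langle D,J(D)\rangle\le C\|D\|_*^2. \tag{A4}$$

## APPENDIX B: SCREENING AND THE GLOBAL STEP

### 1. Proof of Theorem 3.1

In this proof constants may also depend on $w$.

*Smoothing the potential.* Assign to atom $a$ the signed measure

$$\eta_a=2\sum_{\mu\in a}\sum_\nu P_{\mu\nu}\chi_\mu\chi_\nu\,dx-Z_a\delta_{R_a}.$$

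Its total mass is $q_a=2\sum_{\mu\in a}P_{\mu\mu}-Z_a$. We have $\sum q_a=0$ and $\int e^{c|x-R_a|}d|\eta_a|\le C$. The matrix $H+2J(P)$ represents $-\frac12\nabla^2+V$, where $V=\sum_a\eta_a*|x|^{-1}$.

For $s\ge1$ put

$$\varphi(x)=(s^2+|x|^2)^{-1/2}+\tfrac12s^2(s^2+|x|^2)^{-3/2},\qquad k(x)=-\nabla^2\varphi=\tfrac{15}2s^4(s^2+|x|^2)^{-7/2}.$$

Since $|\nabla\log k|\le7/(2s)$, we can fix $s$ so large that

$$|(k*\eta_a)(x)-q_ak(x-R_a)|\le\tfrac14k(x-R_a)\quad\text{for all }x,a. \tag{B1}$$

Let $U=\sum_a\eta_a*\varphi$. This function is smooth and tends to zero at infinity, and Eq. (B1) gives $|\nabla^2U|\le C$. Put $L=(1+\sup U-\inf U)^{1/2}$. The interior gradient estimate for Poisson's equation [20] states that, for every $r>0$,

$$|\nabla U|\le C\left[(\sup U-\inf U)/r+r\sup|\nabla^2U|\right].$$

Taking $r=L$ gives $|\nabla U|\le CL$.

The difference $|x|^{-1}-\varphi(x)$ is bounded in absolute value by the integrable function $C|x|^{-1}(1+|x|)^{-4}$. Hence the integral of $|V-U|$ over any unit ball is at most $C$. It follows that the matrix of $-\frac12\nabla^2+V-U$ has entries bounded by $Ce^{-cr_{\mu\nu}}$.

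*The sign of the atomic charges.* Put $u_a=U(R_a)-\zeta$. Let $e_\mu$ be a coordinate vector with $\mu\in a$. The preceding bounds and Eq. (A1) give $\|(A-u_aI)e_\mu\|\le CL$.

Suppose $u_a\ge C_2L$, with $C_2$ large. Then the squared norm of the component of $e_\mu$ in the nonpositive spectral subspace of $A$ is at most $(CL/u_a)^2\le\varepsilon_0$. Hence $P_{\mu\mu}\le2\varepsilon_0$. In the same way, $u_a\le-C_2L$ implies $P_{\mu\mu}\ge1-2\varepsilon_0$. Since $1\le Z_a\le2K_a-1$,

$$u_a\ge C_2L\ \Rightarrow\ q_a\le-\tfrac12,\qquad u_a\le-C_2L\ \Rightarrow\ q_a\ge\tfrac12. \tag{B2}$$

*The maximum principle.* Let $\psi(x)=(1+|x|^2)^{-2}$, so that $\nabla^2\psi=12(|x|^2-1)(1+|x|^2)^{-4}$. Fix $b>0$ so small that $k/4+b\nabla^2\psi>0$ everywhere. Put $v=U+b\sum_a\psi(\cdot-R_a)$. Then

$$\nabla^2v(x)=\sum_a\left[-(k*\eta_a)(x)+b\nabla^2\psi(x-R_a)\right]. \tag{B3}$$

By Eq. (B1), the term of atom $a$ is positive if $q_a\le-1/2$. It is also positive if $|x-R_a|$ exceeds a constant $d_0$, since $k$ decays like $|x|^{-7}$ and $\nabla^2\psi$ like $|x|^{-6}$.

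For the given molecule, consider means over the sphere $|x|=r$ as $r\to\infty$. The mean of $V$ is exponentially small, by neutrality and Newton's theorem. Also $U-V=O(r^{-5})$, whereas $\psi\sim r^{-4}$. So $v$ is positive somewhere. Since $v$ tends to zero at infinity, it attains its maximum at some point $x_0$.

At $x_0$ some term of Eq. (B3) is nonpositive. The corresponding atom satisfies $|x_0-R_a|\le d_0$ and, by Eq. (B2), $u_a<C_2L$. Therefore

$$\sup U\le v(x_0)\le U(R_a)+CL\le\zeta+CL.$$

The same argument applied to $-U$ gives $\inf U\ge\zeta-CL$. Thus $L^2\le1+CL$. Hence $L\le C$ and $|U-\zeta|\le C$ everywhere. Equation (A1) now gives the bound on the entries, and summing a row gives the bound on $\|A\|$. □

### 2. Proof of Proposition 3.2

Let $\hat P$ minimize $\Psi_Y$ on $\mathcal D$. It also minimizes the linear function $\langle\nabla\Psi_Y(\hat P),\cdot\rangle$ there. Hence, for some $\hat\zeta$, the matrix $M=\nabla\Psi_Y(\hat P)-\hat\zeta I$ commutes with $\hat P$. Moreover $\hat P=0$ on the positive subspace of $M$, and $\hat P=I$ on its negative subspace. Put

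$$A=M-\nabla\Theta(\hat P)=H+2J(\hat P)+[\hat P-Y-\mathcal K(Y)]-\hat\zeta I .$$

Take a common eigenbasis of $M$ and $\hat P$, and consider a vector in it with occupation $n$. If $n>\varepsilon$, its eigenvalue for $M$ is nonpositive and its eigenvalue for $\nabla\Theta(\hat P)$ is nonnegative. So its eigenvalue for $A$ is nonpositive. Similarly, that eigenvalue is nonnegative if $n<1-\varepsilon$. Theorem 3.1 applies and gives $\|A\|\le\Lambda$.

If $n<\varepsilon$, the eigenvalue for $A$ is at least $(2\Lambda/\varepsilon)(\varepsilon-n)$, which forces $n\ge\varepsilon/2$. By symmetry, the spectrum of $\hat P$ lies in $[\varepsilon/2,1-\varepsilon/2]$. The inequality constraints are therefore inactive. By convexity, $\hat P$ minimizes $\Psi_Y$ on all of $\mathcal A$, and $M=0$.

By Eq. (A4), $\Psi_Y$ is $c$-strongly convex with $(C/\varepsilon)$-Lipschitz gradient in the norm $\|\cdot\|_*$. A trial step satisfies $\langle\nabla\Psi_Y,D\rangle=-t\|D\|_*^2$, so it is accepted once $t\ge C/\varepsilon$. There are thus $O(\log(1/\varepsilon))$ rejections.

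An accepted step lowers $\Psi_Y$ by at least $t\|D\|_*^2/2$, while strong convexity gives $\Psi_Y(P)-\Psi_Y(\hat P)\le Ct^2\|D\|_*^2$. Each accepted step therefore multiplies this difference by at most $1-c\varepsilon$. Initially the difference is at most $CN^{5/3}/\varepsilon$. After $C\varepsilon^{-1}\log N$ trials we have property 2, together with

$$\|P-\hat P\|_F\le N^{-2},\qquad\|\nabla\Psi_Y(P)-\hat\zeta I\|_F\le1.$$

It follows that $P\in\mathcal D$, $|\zeta-\hat\zeta|\le1$ and $\|\nabla\Psi_Y(P)-\zeta I\|_F\le1$. By Eq. (A1), $|J(P-\hat P)_{\mu\nu}|\le Ce^{-cr_{\mu\nu}}$. Theorem 3.1 for $\hat P$ and Lemma A.1 then give Eq. (1). Property 3 follows from

$$\mathcal R=\nabla\Psi_Y(P)-\zeta I-\mathcal K(P-Y)-(P-Y).\qquad\square$$

## APPENDIX C: ANALYSIS OF THE LOCAL STEP

### 1. Averaging the Coulomb energy over balls

Let $h(x-x')=\mathfrak m\{B:x,x'\in B\}$. The next lemma is a form of the electrostatic localization inequalities of Refs. 21–23. We include a proof for our choice of $\mathfrak m$.

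**Lemma C.1.** *We have $0\le1-h(x)\le C|x|/\ell$. For bounded integrable $\rho$,*

$$\int\|1_B\rho\|_C^2\,d\mathfrak m\le\|\rho\|_C^2 .$$

*Proof.* The relative overlap of two balls of radius $r$ at distance $|x|\le2r$ is

$$h_r(x)=1-\frac{3|x|}{4r}+\frac{|x|^3}{16r^3},$$

and it vanishes at larger distances. We have $h=\int_0^112t^3(1-t^2)h_{t\ell}\,dt$, which gives the first claim.

The function $(1-h_r(x))/|x|$ is the potential of a unit charge spread uniformly over a ball of radius $2r$. Integration in $t$ shows that $(1-h(x))/|x|$ is the potential of the density

$$h_\ell/v_\ell=v_\ell^{-2}\,1_{B(0,\ell)}*1_{B(0,\ell)}.$$

This density has a nonnegative Fourier transform, so the kernel $(1-h(x))/|x|$ is positive definite. Its quadratic form is the difference between the two sides of the second claim. □

### 2. Proof of Theorem 4.1

Let $D=P_*-P$, where $P_*$ minimizes $f$ on $\mathcal D$. Then $\|D\|\le1$, $\operatorname{tr}D=0$ and

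$$0\ge f_*-f(P)=\langle\tilde F,D\rangle+\|\rho_D\|_C^2-\tfrac12\langle D,\mathcal K(D)\rangle. \tag{C1}$$

By Eq. (1) and Lemma A.1, this implies $\|\rho_D\|_C^2\le CN$. For every ball, the principal submatrix $D_B$ is feasible in Eq. (4). We average the terms of the model in turn.

*Linear term.* By Lemma C.1 and Eq. (1),

$$\Big|\int\langle\tilde F,D_B\rangle\,d\mathfrak m-\langle\tilde F,D\rangle\Big|\le\frac C\ell\sum_{\mu\nu}r_{\mu\nu}|\tilde F_{\mu\nu}D_{\mu\nu}|\le\frac{CN}\ell. \tag{C2}$$

*Exchange term.* The balls containing all of $R_\mu,R_\nu,R_\sigma,R_\lambda$ have measure between $1-C(r_{\mu\nu}+r_{\mu\lambda}+r_{\sigma\nu})/\ell$ and $1$. Equation (A2) absorbs these three distances, so

$$\Big|\int\langle D_B,\mathcal K(D_B)\rangle\,d\mathfrak m-\langle D,\mathcal K(D)\rangle\Big|\le\frac C\ell\|D\|_F^2\le\frac{CN}\ell. \tag{C3}$$

*Coulomb term.* Write $1_B\rho_D-\rho_{D_B}=\sum_\mu\omega_\mu$, where

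$$\omega_\mu(x)=\sum_\nu D_{\mu\nu}\left[1_B(x)-1_B(R_\mu)1_B(R_\nu)\right]\chi_\mu(x)\chi_\nu(x).$$

Let $d_\mu$ be the distance from $R_\mu$ to $\partial B$. The bracket vanishes unless $|x-R_\mu|\ge d_\mu$ or $r_{\mu\nu}\ge d_\mu$. Hence $|\omega_\mu(x)|\le Ce^{-cd_\mu-c|x-R_\mu|}$.

Put $b_B=\sum_\mu e^{-cd_\mu}$. The volume of a spherical shell gives $\mathfrak m\{d_\mu\le s\}\le C(1+s)^3/\ell$, and therefore $\int b_B\,d\mathfrak m\le CN/\ell$.

Let $y_\mu=\int\omega_\mu$. Let $y$ be the diagonal matrix with entries $y_\mu$ for $R_\mu\in B^+$ and zero elsewhere. Then $\|y\|_F^2\le Cb_B$ and

$$1_B\rho_D-\rho_{D_B+y}=\sum_\mu(\omega_\mu-y_\mu\chi_\mu^2)+\sum_{R_\mu\notin B^+}y_\mu\chi_\mu^2 .$$

By Lemma A.2, the first sum has squared Coulomb norm at most $Cb_B$. The Coulomb norm of the second is at most $C\sum_{R_\mu\notin B^+}e^{-cd_\mu}$. This is at most $C\min\{1,b_B\}$, because $d_\mu\ge|R_\mu-z|/2$ outside $B^+$, where $z$ is the center of $B$. Consequently

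$$\|\rho_{D_B+y}\|_C^2+\beta\|y\|_F^2\le(1+\varepsilon)\|1_B\rho_D\|_C^2+Cb_B/\varepsilon. \tag{C4}$$

By Lemma C.1 and $\ell=\varepsilon^{-2}$, the integral of the right side is at most $\|\rho_D\|_C^2+C\varepsilon N$. Combining Eqs. (C1)–(C4),

$$-\int g_B\,d\mathfrak m\le\int\mathcal Q_B(D_B,y)\,d\mathfrak m\le f_*-f(P)+C\varepsilon N.\qquad\square$$

### 3. Proof of Proposition 4.2

We construct a random point $Z\in\mathcal A$ that is close to $Y$ and has mean $P$. The centering makes the long-range interactions between different balls cancel in expectation. No constant in this proof depends on $\beta_0\ge1$.

*The trial point.* For any nonnegative function $\phi$ of a ball, the sampling rule gives

$$\mathbb E\sum_{j\in\mathbb Z^3}\phi(B_j)=\kappa\int\phi\,d\mathfrak m. \tag{C5}$$

Balls without nuclei have zero gain and may be omitted.

Put $T_j=D_j+y_j$. These matrices have disjoint supports. From $\mathcal Q_{B_j}(D_j,y_j)\le0$, $\|D_j\|\le1$ and Eq. (1) we obtain

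$$|T_j|^2+\|T_j\|_F^2\le Cn_{B_j}. \tag{C6}$$

Let $\xi_j\in\{0,1\}$ indicate whether ball $j$ is retained. Then $Y=P+\sum\xi_jD_j-O$, where $O$ consists of the entries of $P$ that were set to zero. It has zero diagonal.

Given the balls, an entry belongs to $O$ with probability at most $2p$. Averaged also over the balls, this probability is at most $Cpr_{\mu\nu}/\ell$, by Eq. (C5) and Lemma C.1. Equations (A3) and (1) therefore give

$$\mathbb E|O|^2\le Cp\varepsilon^2N,\qquad\mathbb E|\langle\tilde F,O\rangle|\le Cp\varepsilon^2N. \tag{C7}$$

Let $\bar O$ be the mean of $O$ given the balls. Define

$$S=\sum_j(\xi_j-p)T_j,\qquad\bar T=p\sum_jT_j-\bar O,\qquad\tau=\operatorname{tr}S/K,$$

$$Z=P+S-(O-\bar O)-\tau I=Y+\sum_j\xi_jy_j-\bar T-\tau I.$$

Then $Z\in\mathcal A$ and $\mathbb EZ=P$. Since $(\operatorname{tr}T_j)^2\le C\ell^3\|T_j\|_F^2$, independence and Eq. (C6) yield

$$\mathbb E|S|^2+\mathbb E\|Y-P\|_F^2\le CpN,\qquad\|\bar T\|_F\le Cp\sqrt N,\qquad\mathbb E(\operatorname{tr}S)^2\le Cp\ell^3N. \tag{C8}$$

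*The energy.* Since $|I|^2\le CN^{5/3}$ and $N\ge\varepsilon^{-24}$,

$$\mathbb E|\tau I|^2\le Cp\ell^3N^{2/3}\le Cp\varepsilon^2N.$$

With Eq. (C7), this gives $\mathbb E|Z-P-S|^2\le Cp\varepsilon^2N$. The function $f$ is quadratic, and $|\langle A,G(A')\rangle|\le2|A||A'|$. Hence, by Cauchy–Schwarz and the independence of the $\xi_j$,

$$\mathbb Ef(Z)-f(P)\le\tfrac12\mathbb E\langle S,G(S)\rangle+Cp\varepsilon N\le\tfrac p2\,\mathbb E\sum_j\langle T_j,G(T_j)\rangle+Cp\varepsilon N. \tag{C9}$$

*The remaining terms of $\Psi_Y$.* By the Lipschitz continuity of $\nabla\Theta$ and Lemma A.1,

$$\Psi_Y(Z)-f(Z)\le\Theta(Y)+\langle\nabla\Theta(Y),Z-Y\rangle+(C/\varepsilon)\|Z-Y\|_F^2. \tag{C10}$$

Passing to a principal submatrix does not increase $\Theta$. Applying Eq. (2) to the new blocks gives $\mathbb E\Theta(Y)\le\Theta(P)+Cp\varepsilon N$.

Put

$$\mathcal E=p\varepsilon N+(p/\varepsilon)\,\mathbb E\sum_j\|y_j\|_F^2 .$$

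By Eq. (C8), the last term of Eq. (C10) has mean at most $C\mathcal E$. Applying $|a|\le\varepsilon+a^2/\varepsilon$ to each diagonal entry shows that $\sum\xi_jy_j$ has mean trace norm at most $C\mathcal E$. Also $\mathbb E|\operatorname{tr}S|\le C\sqrt N/\varepsilon\le C\mathcal E$. Since $\|\nabla\Theta(Y)\|\le2\Lambda$, it follows that

$$\mathbb E\langle\nabla\Theta(Y),Z-Y\rangle\le-\mathbb E\langle\nabla\Theta(Y),\bar T\rangle+C\mathcal E.$$

On the right, replace $\nabla\Theta(Y)$ by $\nabla\Theta(P)=\mathcal R-\tilde F$. By Eq. (C8), this costs at most $C\varepsilon^{-1}p^{3/2}N=Cp\varepsilon N$. Using Eq. (C7), we arrive at

$$\mathbb E[\Psi_Y(Z)-f(Z)]\le\Theta(P)+p\,\mathbb E\sum_j\langle\tilde F,T_j\rangle+C\mathcal E+Cp\sqrt N\|\mathcal R\|_F. \tag{C11}$$

*Conclusion.* Add Eqs. (C9) and (C11). The operator norms of $\tilde F$ and $\mathcal K(D_j)$ are bounded, and $\langle y_j,\mathcal K(y_j)\rangle\ge0$. So replacing $T_j$ by $D_j$ in the linear and exchange terms costs at most $C\mathcal E$. Thus

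$$\mathbb E\Psi_Y(Z)\le\Phi(P)+p\,\mathbb E\sum_j\Big[\mathcal Q_{B_j}(D_j,y_j)+\frac{C_3-\beta_0}\varepsilon\|y_j\|_F^2\Big]+Cp\left(\varepsilon N+\sqrt N\|\mathcal R\|_F\right)$$

for a constant $C_3$. Fix $\beta_0=\max\{1,C_3\}$. The choice of $(D_j,y_j)$ and Eq. (C5) complete the proof. □

## APPENDIX D: PROOF OF THEOREM 5.1

The updates (5) are martingale increments. Hence $\mathbb E\Pi=P$, and the mean of any quadratic form in $\Pi-P$ is the sum of its means on the increments.

Consider a stage with $r\ge2$ fractional eigenvalues, and let $\Pi_r$ project onto their eigenvectors. Each value of $r$ occurs at most once. Indices $i,j$ in the integrals below refer to these eigenvectors, and expectations of $\delta$ are conditional on the past.

*Energy.* We have $\frac12\langle\delta,G(\delta)\rangle\le\langle\delta,J(\delta)\rangle\le(ij|ij)$. By Lemma A.1,

$$\sum_{ij}(ij|ij)=\langle\Pi_r,\mathcal K(\Pi_r)\rangle\le Cr.$$

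So this stage raises the mean energy by at most $C/(r-1)$. Summing over $r\le K$ proves the first claim.

*Fock matrix.* For a unit vector $u$, Eq. (A1) and Cauchy–Schwarz give

$$\sum_{\mu\nu\sigma}\Big[\sum_\lambda(\mu\nu|\sigma\lambda)u_\lambda\Big]^2\le C\sum_{\mu\nu\sigma\lambda}\frac{e^{-cr_{\mu\nu}-cr_{\sigma\lambda}}u_\lambda^2}{(1+r_{\mu\sigma})^2}\le CN^{1/3}.$$

Now

$$G(\delta)_{\mu\nu}=\pm\theta\,[4(\mu\nu|ij)-(\mu i|j\nu)-(\mu j|i\nu)].$$

Fix $i$. By Bessel's inequality and the preceding bound with $u=u_i$, the squares of each of these three integrals sum over $\mu,\nu,j$ to at most $CN^{1/3}$. Hence $\mathbb E\|G(\delta)\|_F^2\le CN^{1/3}/(r-1)$, and

$$\mathbb E\|F(\Pi)-F(P)\|_F^2\le CN^{1/3}\log N. \tag{D1}$$

The second claim follows by taking expectations in

$$\gamma(\Pi)\le\gamma(P)+\langle F(P),\Pi-P\rangle+\sqrt{2N}\,\|F(\Pi)-F(P)\|_F.$$

*Gradient.* Let $\lambda_N$ be the $N$th lowest eigenvalue of $F(P)$, and put $A=F(P)-\lambda_NI$. Let $\Pi_0$ project onto $N$ lowest eigenvectors. If $(P,\zeta)$ is screened, then $\|A\|\le2C_1$. Since $\Pi$ and $\Pi_0$ are projectors,

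$$\langle A,\Pi-\Pi_0\rangle=\operatorname{tr}\left[(A^2)^{1/2}(\Pi-\Pi_0)^2\right].$$

Therefore

$$\|[F(P),\Pi]\|_F^2\le4\|A(\Pi-\Pi_0)\|_F^2\le8C_1\langle A,\Pi-\Pi_0\rangle.$$

The mean of the last inner product is $\gamma(P)$. Together with Eq. (D1), this proves the third claim. □
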